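\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lsb}{\mathtt{CascadeLSB}}
\newcommand{\wlsb}{\mathtt{CascadeWLSB}}
\newcommand{\greedy}{\mathtt{Greedy}}
\newcommand{\gold}{\gamma_{\mathrm{LSB}}}

\begin{document}

\title{The Minimax Scaled Regret of Online Diverse Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a diverse cascading bandit, an agent repeatedly ranks $K$ of $L$ items for a user
with unknown preferences over $d$ topics, and sees only the first click. The known
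bounds on the scaled $n$-step regret in this problem grow as $\sqrt n$, and they compare
the agent with a fraction of the optimum that can be as small as $(1-1/e)/K$. We give an
algorithm with the same order of running time per step that competes with the fraction
$1-1/e$ and has regret $\tilde O(\min\{d^{4/3}n^{1/3},\,d^2K\})$. The second bound does
not depend on $n$, even through logarithms. The first holds up to the fraction
$1-(1-1/K)^K$ when $K\ge2$. More generally, we consider agents that evaluate the topic
coverage $O(L^q)$ times. For every $q$, we find the largest fraction at which their
regret can be sublinear. For every fraction between $1-1/e$ and this threshold, we prove
upper and lower bounds that, for large ground sets, match in $d$, $K$, $q$ and $n$ up to
logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A recommender that learns from clicks has to account for two effects. Users stop reading
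once they find something they like, so the bottom of a list often gets no feedback. Also,
an item is worth less when similar items appear above it. The cascade model
\cite{craswell} describes the first effect and submodular topic coverage \cite{yue}
describes the second. Gupta et al.~\cite{gupta,hiranandani} combined them in the
\emph{diverse cascading bandit}.

The best list in this model is hard to compute. The agent is therefore compared with a
fraction $\gamma$ of the optimal click probability, through the \emph{$\gamma$-scaled
regret}. The main theorem of \cite{gupta} states that the algorithm $\lsb$ has scaled
regret $\tilde O(dK\sqrt n/\gold)$ at an instance-dependent fraction $\gold$ between
$(1-1/e)/K$ and $1-1/e$. Later work reduced the dependence on $K$. Li et
al.~\cite{lifeng} replaced $K$ by $\sqrt K$ at the same fraction. Variance-aware methods
\cite{vial,liu} led to regret $\tilde O(d\sqrt n)$ for linear cascading bandits and
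related problems. All of these bounds grow as $\sqrt n$.

We show that $\sqrt n$ is not the right rate for this problem, and we determine the right
one. The reason is a trade-off in the optimal click probability $f^*$. When $f^*$ is
small, clicks have low variance, and learning costs only about $d\sqrt{nf^*}$ clicks. When
$f^*$ is large, the greedy list exceeds its worst-case guarantee by an amount of order
$(f^*)^2$ in each step. The cost minus the total surplus is at most of order
$d^{4/3}n^{1/3}$. Our contributions are these:
\begin{itemize}
\item We prove that the greedy list has approximation ratio $1-(1-1/K)^K$, with a
quadratic surplus. We extend this to a ratio $\gamma_q$ for a search that uses $O(L^q)$
evaluations of the topic coverage.
\item We propose $\wlsb$, a weighted variant of $\lsb$. With greedy search, its
$(1-1/e)$-scaled regret is $\tilde O(\min\{d^{4/3}n^{1/3},d^2K\})$.
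\item We prove that, for all $q\in[K]$ and $\gamma\in[1-1/e,\gamma_q]$, the minimax
$\gamma$-scaled regret of agents with $O(L^q)$ evaluations is
\[
\tilde\Theta\left(\min\left\{n,\ d\sqrt n,\
d^{4/3}\Big(\frac{n}{1-\gamma_q}\Big)^{1/3},\ \frac{d^2}{\gamma_q-\gamma}\right\}\right).
\]
For $\gamma>\gamma_q$ it is linear in $n$. We also determine the minimax rate at the
original fraction $\gold$.
\end{itemize}

Section~\ref{sec:background} recalls the model. Section~\ref{sec:list} treats the offline
problem. The algorithm is in Section~\ref{sec:algorithm} and the regret bounds are in
Section~\ref{sec:analysis}. Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:conclusions} concludes. The appendices contain the proofs.

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, $\norm{x}_M=\sqrt{x\T Mx}$ and
$\rho=1-1/e$. We use the conventions $0^0=1$ and $z/0=\infty$ for $z>0$.

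\section{Background}
\label{sec:background}

The click model and the learning problem below are those of \cite{gupta}.

\subsection{Diverse Cascade Model}

The ground set is $E=[L]$, and $\Pi_K(E)$ is the set of ordered lists of $K$ distinct
items. For a list $A=(a_1,\dots,a_K)$, let $A^k=\{a_1,\dots,a_k\}$. The \emph{topic
coverage} is $c=(c_1,\dots,c_d)$, where each $c_j:2^E\to[0,1]$ is monotone and submodular
with $c_j(\emptyset)=0$. The \emph{preferences} $\theta^*$ are a probability vector over
the $d$ topics. Define
\[
\Delta(a\mid S)=c(S\cup\{a\})-c(S),\quad
g(S)=\langle c(S),\theta^*\rangle,\quad
g(a\mid S)=\langle\Delta(a\mid S),\theta^*\rangle .
\]
The function $g$ is also monotone and submodular, with values in $[0,1]$.

The user reads the list from the top. Item $a_k$ is attractive with probability
$g(a_k\mid A^{k-1})$, independently of the others. The user clicks on the first
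attractive item and leaves. The click probability of $A$ is therefore
\[
f(A)=1-\prod_{k=1}^K\bigl(1-g(a_k\mid A^{k-1})\bigr).
\]
Let $A^*$ maximize $f$ over $\Pi_K(E)$, and let $f^*=f(A^*)$. The attraction
probabilities in $A$ sum to $g(A)\le1$, so
\begin{equation}
\label{eq:fg}
g(A)/2\le 1-e^{-g(A)}\le f(A)\le g(A).
\end{equation}

\subsection{Diverse Cascading Bandit}

The agent does not know $\theta^*$. In step $t$ it recommends
$A_t=(a^t_1,\dots,a^t_K)$ and observes the position $C_t\in[K]\cup\{\infty\}$ of the
click, where $\infty$ means that there was none. Its $\gamma$-scaled regret is
\[
R^\gamma(n)=\sum_{t=1}^n\E\bigl[f^*-f(A_t)/\gamma\bigr].
\]
This is nondecreasing in $\gamma$, so an upper bound at one fraction holds at all smaller
ones. The fraction used in \cite{gupta} is
\[
\gold=\rho\max\Bigl\{\frac1K,\ 1-\frac{K-1}{2}c_{\max}\Bigr\}\le\rho,
\qquad c_{\max}=\max_{a\in E}g(\{a\}).
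\]

The scaling is motivated by the cost of computation, so we keep track of that cost. The
agent accesses $c$ through \emph{queries}, each of which returns $c(S)$ for a set
$S\subseteq E$ of its choice. For instance, $\lsb$ makes $O(KL)$ queries per step.

\section{Near-Optimal Lists}
\label{sec:list}

The function $f$ depends on the order of the items, so guarantees for submodular set
functions do not apply to it directly. In addition, the agent searches with optimistic
estimates, which need not be the gains of any submodular function. We address both
issues in one statement.

A \emph{score} is a function $U(a\mid S)\ge0$, defined for $|S|<K$ and $a\notin S$. It is
\emph{optimistic} if $U(a\mid S)\ge g(a\mid S)$ for all such $S$ and $a$. Let
\[
f_U(A)=1-\prod_{k=1}^K\bigl(1-\min\{1,U(a_k\mid A^{k-1})\}\bigr).
\]
For $q\in[K]$, the procedure $\greedy_q(U)$ builds one candidate from each ordered tuple
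of $q-1$ distinct items. It starts from the tuple and repeatedly appends an item with the
highest score given the current items, until the list has length $K$. It returns a
candidate with the largest $f_U$. This takes $O(KL^q)$ evaluations of $U$, and $q=1$
gives the usual greedy list.

Partial enumeration of this kind is due to Nemhauser and Wolsey \cite{nw}. For set
functions, they showed that its ratio is
\[
\gamma_q=1-\xi_q,\qquad
\xi_q=\frac{K-q+1}{K}\Bigl(1-\frac1{K-q+1}\Bigr)^{K-q+1}.
\]
In particular, $\gamma_1=1-(1-1/K)^K$ and $\gamma_K=1$. The elementary inequalities
$(k-1)/e\le k(1-1/k)^k\le(k-\frac12)/e$, applied with $k=K-q+1$, give
\begin{equation}
\label{eq:margin}
\frac{q}{2eK}\le\gamma_q-\rho\le\frac{q}{eK}.
\end{equation}
The click probability obeys the same ratio, with a surplus.

\begin{theorem}
\label{thm:ratio}
Let $U$ be an optimistic score, $q\in[K]$, and $A=\greedy_q(U)$. Then
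\[
f_U(A)\ge\gamma_qf^*+\frac{\xi_q}{212}(f^*)^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ratio}.
\end{proof}

With $q=1$ and $U(a\mid S)=g(a\mid S)$, the theorem shows that the greedy list is always
a $(1-1/e)$-approximation. This removes the factor
$\max\{1/K,1-(K-1)c_{\max}/2\}$ from Theorem~1 of \cite{gupta}.

\section{Algorithm $\wlsb$}
\label{sec:algorithm}

\begin{algorithm}[t]
\caption{$\wlsb$. The run ends once $n$ lists have been recommended in total.}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} search depth $q\in[K]$ and confidence level $\delta\in(0,1/6]$
\For{$j=1,\dots,d$} \Comment{Calibration}
  \State $G_j\gets$ the greedy list of $K$ items for $c_j$, \quad
         $s_j\gets\min\{1,2c_j(G_j)\}$
\EndFor
\State Recommend $G_J$, with a fresh uniform $J\in[d]$ in each step, until a click occurs
\State $\tau\gets$ the number of steps used, \quad $W\gets\min\{1,4d/(\delta\tau)\}$
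\State Define features by $x(a\mid S)_j=W\Delta(a\mid S)_j/s_j$, or $0$ if $s_j=0$
\State $M_0\gets dI_d$, \quad $B_0\gets\mathbf 0$
\For{$t=1,2,\dots$} \Comment{Main phase}
  \State $\hat\vartheta_{t-1}\gets M_{t-1}^{-1}B_{t-1}$, \quad
         $\beta_t\gets\sqrt{d+5d\ln(1+tW)+8\ln(1/\delta)}$
  \State Define $U_t(a\mid S)=\bigl(x(a\mid S)\T\hat\vartheta_{t-1}\bigr)_+
         +\beta_t\norm{x(a\mid S)}_{M_{t-1}^{-1}}$
  \State Recommend $A_t\gets\greedy_q(U_t)$ and observe $C_t$
  \State $M_t\gets M_{t-1}$, \quad $B_t\gets B_{t-1}$
  \For{$k=1,\dots,\min\{C_t,K\}$}
    \State $x\gets x(a^t_k\mid A_t^{k-1})$, \quad $U\gets U_t(a^t_k\mid A_t^{k-1})$
    \If{$x\ne\mathbf 0$}
      \State $M_t\gets M_t+xx\T/U$, \quad $B_t\gets B_t+x\,\I{C_t=k}/U$
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has two phases. The \emph{calibration} phase waits for one
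click and uses the waiting time to rescale the features. Its purpose is to keep factors
of $\ln(1/f^*)$ out of the bounds that do not depend on $n$.

The \emph{main} phase estimates the rescaled preferences by least squares and recommends
a list from upper confidence bounds, as $\lsb$ does. The difference is that each
observation is weighted by the inverse of its upper confidence bound. That bound
dominates the variance of the observation, so the confidence intervals are narrow when
clicks are rare. It also dominates the confidence width, so no single click moves the
estimate far.

The calibration phase makes $O(dKL)$ queries. A step of the main phase makes $O(KL^q)$
queries and takes $O(d^3+KL^qd^2)$ time. For $q=1$, this is the cost of a step of $\lsb$.

\section{Analysis}
\label{sec:analysis}

For $\gamma\in[\rho,\gamma_q]$, define the rate
\[
\Phi_\gamma(d,n)=\min\left\{n,\ d\sqrt n,\ d^{4/3}(n/\xi_q)^{1/3},\
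\frac{d^2}{\gamma_q-\gamma}\right\}.
\]
Our main result is the following pair of bounds, in which $C_{\rm up}$ and $C_{\rm low}$
are positive universal constants.

\begin{theorem}
\label{thm:upper}
Let $q\in[K]$ and $\gamma\in[\rho,\gamma_q]$. Choose any
$\kappa\ge\min\{n,1/(\gamma_q-\gamma)\}$ and run $\wlsb$ with $\delta=1/(6\kappa)$. Then
on every instance,
\[
R^\gamma(n)\le C_{\rm up}\,\Phi_\gamma\bigl(d\ln(3d\kappa),\,n\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}
\label{thm:lower}
Fix $d\ge2$, $K$, $n$ and $q\in[K]$. Consider any agent, possibly randomized, whose
worst-case total number of queries is $o(L^{q+1})$ as $L\to\infty$. Each of the following
holds for all sufficiently large $L$.
\begin{enumerate}
\item[(a)] If $\gamma\in[\rho,\gamma_q]$, some instance has
$R^\gamma(n)\ge C_{\rm low}\Phi_\gamma(d,n)$.
\item[(b)] Some instance has $R^{\gold}(n)\ge C_{\rm low}\Phi_\rho(d,n)$.
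\item[(c)] If $\gamma\in(\gamma_q,1]$, some instance has
$R^\gamma(n)\ge(\gamma-\gamma_q)^2n/10$.
\end{enumerate}
For $q=K$, no restriction on the number of queries is needed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The two bounds differ by a factor that is polylogarithmic in the rate itself. To see
this, take the smallest allowed $\kappa$ and write $\Phi=\Phi_\gamma(d,n)$. If $\Phi=n$,
the bounds match up to a constant. Otherwise $\Phi\ge d\kappa^{1/3}$, so their ratio is
$O(\ln^2(3\Phi))$. The rate has a simpler form for the regret studied in \cite{gupta}.

\begin{corollary}
\label{cor:main}
Let $d\ge2$ and $q\in[K]$. Among agents with $O(L^q)$ queries, and in the worst case over
$L$, the minimax values of $R^{\gold}(n)$ and of $R^{1-1/e}(n)$ are both
\[
\tilde\Theta\bigl(\min\{n,\ d^{4/3}n^{1/3},\ d^2K/q\}\bigr).
\]
Moreover, $\wlsb$ with $q=1$ and $\delta=1/(36K)$ satisfies
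\[
\sup_{n\ge1}R^{1-1/e}(n)=O\bigl(d^2K\ln^2(3dK)\bigr).
\]
\end{corollary}
\begin{proof}
Since $R^{\gold}\le R^\rho$, the two theorems show that both minimax values are
$\tilde\Theta(\Phi_\rho(d,n))$. By \eqref{eq:margin}, the last term of $\Phi_\rho$ is of
order $d^2K/q$. If $q\le K/2$, then $\xi_q\in[1/(2e),1/e]$, and the term $d\sqrt n$ can
be dropped because it is at least $\min\{n,d^{4/3}n^{1/3}\}$. If $q>K/2$, then
$\Phi_\rho(d,n)$ and the claimed rate are both of order $\min\{n,d^2\}$. The last claim is
Theorem~\ref{thm:upper} with $\kappa=6K$, which is allowed for every $n$ by
\eqref{eq:margin}.
\end{proof}

Table~\ref{tab:rates} lists the main special cases. The improvement over $\sqrt n$ does
not require giving up any of the approximation ratio. At $\gamma_1$, the largest fraction
attainable with $O(L)$ queries, the regret still grows only as $n^{1/3}$. In terms of
growth in $n$, the rate $\sqrt n$ survives only at $q=K$ and $\gamma=1$.

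\begin{table}[t]
\centering
\caption{Minimax scaled regret, up to logarithmic factors, for $d,K\ge2$ and $n\ge d^2$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Queries & Fraction $\gamma$ & Regret\\
\midrule
$O(L)$ & $\gold$ or $1-1/e$ & $\min\{d^{4/3}n^{1/3},\,d^2K\}$\\
$O(L)$ & $1-(1-1/K)^K$ & $d^{4/3}n^{1/3}$\\
$O(L)$ & above $1-(1-1/K)^K$ & linear in $n$\\
unrestricted & $\gold$ or $1-1/e$ & $d^2$\\
unrestricted & $1$ & $d\sqrt n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\emph{Cascading bandits} were introduced in \cite{kveton,combes} and extended to linear
features in \cite{zong}. Yue and Guestrin \cite{yue} introduced \emph{linear submodular
bandits}. Our model, our notion of regret, and the outline of our main phase come from
Gupta et al.~\cite{gupta,hiranandani}. Li et al.~\cite{lifeng} added relevance features
and obtained a $\sqrt K$ dependence with the same approximation factor.

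Vial et al.~\cite{vial} showed that adapting to small variances is essential in cascading
bandits. They used upper confidence bounds as regression weights and proved regret
$\tilde O(\sqrt{nd(d+K)})$ for large $n$ in the linear case. Liu et al.~\cite{liu}
obtained $\tilde O(d\sqrt n)$ for a class of combinatorial problems with an approximation
oracle. The term $d\sqrt n$ in Theorem~\ref{thm:upper} is their rate. What is new is the
fraction at which it holds, the two smaller terms, and the matching lower bound. Our
estimator belongs to this line of work, which builds on \cite{lattimore,zhou21}. Weights
that also reflect the confidence width appear in \cite{zhou22}, and the recursion in
Lemma~\ref{lem:confidence} follows Dani et al.~\cite{dani}.

Nemhauser and Wolsey \cite{nw} proved that $\gamma_q$ is the best ratio for monotone
submodular set functions with $O(L^q)$ queries. Theorem~\ref{thm:ratio} carries their
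guarantee over to the order-dependent objective $f$ and adds the surplus. The hidden-set
function in Appendix~\ref{app:lower} is a version of their hard instance, and
Theorem~\ref{thm:lower}(c) is essentially their result in our setting. For parts (a) and
(b), we mix that function with a small linear bandit of the hypercube type, which is
standard in lower bounds \cite{dani,book}.

Slack in an approximation guarantee has been used to reduce regret before. Zhou et
al.~\cite{zhou24} proved problem-dependent logarithmic bounds for unconstrained
submodular bandits. Quinn and Aggarwal \cite{quinn} gave bounds for adversarial
full-bandit problems that are independent of the horizon at factors below that of the
algorithm, including $1-1/e$ under a cardinality constraint. Their bounds grow
polynomially with the number of items. Our term $d^2/(\gamma_q-\gamma)$ rests on the same
principle, while the $n^{1/3}$ term comes from the curvature of the cascade objective.
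Harvey et al.~\cite{harvey} used first-order regret bounds in full-information online
submodular maximization. Glasgow and Rakhlin \cite{glasgow} studied the statistical
complexity of approximation regret without a limit on computation.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We determined, up to logarithmic factors, how the minimax scaled regret of diverse
cascading bandits depends on the target fraction and on the number of queries. At the
computational cost of $\lsb$, an agent can compete with a larger fraction of the optimum
and reduce the growth of its regret from $\sqrt n$ to $n^{1/3}$. At the fraction $1-1/e$,
the regret stays bounded.

Some questions remain. We do not know which logarithmic factors are necessary. Our lower
bound uses general coverage functions and at least $2^{\lfloor d/2\rfloor}$ items, so
smaller regret may be possible for small ground sets or for special forms of coverage.
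Our results concern the scaled regret, and they do not bound the regret against the
greedy list itself. We also have not evaluated $\wlsb$ empirically.

\clearpage
\appendix

\section{Proof of the Approximation Guarantee}
\label{app:ratio}

To prove Theorem~\ref{thm:ratio}, it is enough to find one candidate of $\greedy_q(U)$
that satisfies the bound. Let $b_1,\dots,b_K$ be the attraction probabilities in $A^*$.
If $q=K$, take the candidate that starts with the first $K-1$ items of $A^*$. Its $k$-th
score is at least $b_k$ for every $k$, so its value is at least $f^*$, as required.

From now on, let $N=K-q\ge1$, and put
\[
\zeta=\Bigl(\frac N{N+1}\Bigr)^N,\qquad \lambda=1-\zeta,\qquad
\xi=\xi_q=\frac NK\,\zeta=\frac{N+1}{N+q}\Bigl(\frac N{N+1}\Bigr)^{N+1}.
\]
We have $\zeta\ge1/e$, $(N/(N+1))^{N+1}\ge1/4$ and $(N+1)/(N+q)\ge2/(q+1)$. Hence
$\xi\ge1/(2q+2)\ge1/(3q+1)$. Together with \eqref{eq:margin}, this gives
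\begin{equation}
\label{eq:constants}
\lambda\le\rho\le\gamma_q,\qquad \xi q\ge\frac{\gamma_q}3,\qquad
\frac{\gamma_q}3-\frac{\lambda^2}2\ge\frac\rho3-\frac{\rho^2}2\ge\frac1{100}.
\end{equation}

Let $I=\{i_1<\dots<i_q\}$ be the positions of the $q$ largest $b_k$. Define
\[
T=\sum_{k\in I}b_k,\quad m=\min_{k\in I}b_k,\quad Z=\prod_{k\in I}(1-b_k),
\]
\[
w=\sum_{k\notin I}b_k,\quad \bar b=\frac wN,\quad Y=1-\prod_{k\notin I}(1-b_k).
\]
Then $\bar b\le m$, $T\ge qm$, $f^*=1-Z(1-Y)$, and $f^*\le g(A^*)=T+w\le1$. Also
$\bar b\le1/K\le1/2$. Let $A$ be the candidate that starts with the items at positions
$i_1,\dots,i_{q-1}$ of $A^*$, in this order. The first lemma bounds the loss of $A$, and
the second compares that bound with $\xi f^*$.

\begin{lemma}
\label{lem:loss}
Let $D=Y-\lambda w+\lambda^2w(w-\bar b)/2$. Then $f^*-f_U(A)\le ZD$.
\end{lemma}
\begin{proof}
Let $u_k=\min\{1,U(a_k\mid A^{k-1})\}$. By optimism, $u_k\ge g(a_k\mid A^{k-1})$ for all
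$k$. For $k\ge q$, the greedy choice also gives $u_k\ge g(a\mid A^{k-1})$ for every
$a\notin A^{k-1}$.

For $k\le q$, all items of $A^{k-1}$ precede position $i_k$ in $A^*$. By submodularity,
the item at that position has gain at least $b_{i_k}$ over $A^{k-1}$. Hence
$u_k\ge b_{i_k}$. Put $\varepsilon=\sum_{k\le q}(u_k-b_{i_k})\ge0$. Since
$1-u\le(1-b)(1-(u-b))$ for $0\le b\le u\le1$,
\begin{equation}
\label{eq:head}
\prod_{k\le q}(1-u_k)\le Ze^{-\varepsilon}.
\end{equation}

For $k>q$, at most $N+1$ items of $A^*$ lie outside $A^{k-1}$. By monotonicity and
submodularity,
\[
T+w\le g(A^{k-1})+\sum_{a\in A^*\setminus A^{k-1}}g(a\mid A^{k-1})
\le\sum_{i<k}u_i+(N+1)u_k .
\]
So the numbers $r_k=T+w-\sum_{i\le k}u_i$ satisfy $r_k\le\frac N{N+1}r_{k-1}$ for $k>q$.
As $r_q=w-\varepsilon$, we get $\sum_{k>q}u_k=r_q-r_K\ge\lambda(w-\varepsilon)$. By the
inequality of arithmetic and geometric means,
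\begin{equation}
\label{eq:tail}
\prod_{k>q}(1-u_k)\le\Bigl(1-\lambda\bar b+\frac{\lambda\varepsilon}N\Bigr)^N
\le(1-\lambda\bar b)^N\exp\Bigl(\frac{\lambda\varepsilon}{1-\lambda\bar b}\Bigr)
\le(1-\lambda\bar b)^Ne^{\varepsilon}.
\end{equation}
The last step uses $\lambda\le2/3$ and $\bar b\le1/2$. Multiply \eqref{eq:head} by
\eqref{eq:tail}, and use $(1-z)^N\le1-Nz+\binom N2z^2$ for $z\in[0,1]$. This gives
\[
1-f_U(A)\le Z\bigl(1-\lambda w+\lambda^2w(w-\bar b)/2\bigr).
\]
Subtracting $1-f^*=Z(1-Y)$ proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:surplus}
We have $ZD\,(1+f^*/211)\le\xi f^*$.
\end{lemma}
\begin{proof}
The claim is trivial if $Z=0$, so let $Z>0$. Since $1/Z\ge e^T$,
\begin{equation}
\label{eq:G}
f^*/Z=1/Z-1+Y\ge T+T^2/2+Y .
\end{equation}
Let $e_2$ and $e_3$ be the second and third elementary symmetric polynomials of
$(b_k)_{k\notin I}$. These $b_k$ are at most $m$, so $e_2\ge w(w-m)/2$. Also
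$3e_3\le we_2\le e_2$. Bonferroni's inequality now gives
\begin{equation}
\label{eq:Y}
Y\le w-e_2+e_3\le w-w(w-m)/3 .
\end{equation}
Therefore
\begin{align*}
\frac{\xi f^*}Z-D
&\stackrel{(a)}\ge\xi T+\frac{\xi T^2}2-\gamma_qY+\lambda w
   -\frac{\lambda^2}2w(w-\bar b)\\
&\stackrel{(b)}\ge\xi(T-q\bar b)+\frac{\xi T^2}2+\frac{\gamma_q}3w(w-m)
   -\frac{\lambda^2}2w(w-\bar b)\\
&\stackrel{(c)}\ge\Bigl(\xi q-\frac{\gamma_q}3\Bigr)(m-\bar b)+\frac{\xi T^2}2
   +\Bigl(\frac{\gamma_q}3-\frac{\lambda^2}2\Bigr)w(w-\bar b)\\
&\stackrel{(d)}\ge\frac{\xi T^2}2+\frac{w(w-\bar b)}{100}.
\end{align*}
Here (a) is \eqref{eq:G}. Step (b) uses \eqref{eq:Y} and
$(\lambda-\gamma_q)w=(\xi-\zeta)w=-\xi q\bar b$. Step (c) uses $T\ge qm$ and $w\le1$, and
(d) uses \eqref{eq:constants}.

We claim that the last expression is at least $w(T+w)/211$. If $q\ge N$, then $T\ge w$
and $\xi T\ge\xi q\bar b=\zeta qw/K\ge w/(2e)$. So $\xi T^2/2\ge w(T+w)/(8e)$. If $q<N$,
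then $\xi\ge1/(2e)$ and $w-\bar b\ge w/2$. By the Cauchy--Schwarz inequality, the
expression is then at least
\[
\frac{T^2}{4e}+\frac{w^2}{200}\ge\frac{(T+w)^2}{4e+200}\ge\frac{w(T+w)}{211}.
\]
This proves the claim. Finally, $D\le Y\le w$ and $f^*\le T+w$, so
$\xi f^*/Z-D\ge Df^*/211$.
\end{proof}

By the two lemmas and $f^*\le1$,
\[
f^*-f_U(A)\le\frac{\xi f^*}{1+f^*/211}\le\xi f^*\Bigl(1-\frac{f^*}{212}\Bigr),
\]
which is Theorem~\ref{thm:ratio}.

\section{Proof of the Regret Upper Bound}
\label{app:upper}

If $f^*=0$, the regret is zero, so let $f^*>0$. For the analysis, we let the algorithm
run forever and count only its first $n$ recommendations. The index $t$ refers to steps
of the main phase.

\subsection{Calibration}

For a monotone submodular function that vanishes on the empty set, the greedy set of
size $K$ has at least $1-1/e$ times the value of any set of size at most $K$ \cite{nwf}.
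Hence
\begin{equation}
\label{eq:sj}
c_j(S)\le s_j\le2c_j(G_j)\qquad\text{whenever }|S|\le K .
\end{equation}
Let $V=\sum_js_j\theta^*_j$. By \eqref{eq:fg} and \eqref{eq:sj}, $f^*\le V\le1$.

\begin{lemma}
\label{lem:calibration}
We have $f^*\E[\tau]\le4d$. The event $\mathcal G=\{V\le W\le4df^*/\delta^2\}$ has
probability at least $1-2\delta$.
\end{lemma}
\begin{proof}
The time $\tau$ is geometric with parameter $\pi=\frac1d\sum_jf(G_j)\le f^*$. By
\eqref{eq:fg} and \eqref{eq:sj}, $f(G_j)\ge\theta^*_jc_j(G_j)/2\ge\theta^*_js_j/4$. So
$\pi\ge V/(4d)\ge f^*/(4d)$, which gives the first claim.

Markov's inequality gives $\Pr(\tau>1/(\delta\pi))\le\delta$, and a union bound gives
$\Pr(\tau<\delta/\pi)\le\delta$. Outside these two events,
$V\le4d\pi\le4d/(\delta\tau)\le4df^*/\delta^2$. As $V\le1$, this implies $\mathcal G$.
\end{proof}

Define $\vartheta\in\mathbb R^d$ by $\vartheta_j=s_j\theta^*_j/W$. For $|S|<K$ we have
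$g(a\mid S)=x(a\mid S)\T\vartheta$, because $\Delta(a\mid S)_j=0$ when $s_j=0$. On
$\mathcal G$ we also have $\norm\vartheta_2\le V/W\le1$.

\subsection{Confidence Bounds}

Let $x_{t,k}$, $U_{t,k}$ and $\mu_{t,k}=x_{t,k}\T\vartheta$ be the feature, the score and
the attraction probability at position $k$ of $A_t$. The features are nonnegative and the
gains along a list telescope. So by \eqref{eq:sj} and the definition of $U_t$,
\begin{equation}
\label{eq:basic}
\sum_{k=1}^K\norm{x_{t,k}}_2\le\sum_{k=1}^K\norm{x_{t,k}}_1\le dW,
\qquad U_{t,k}\ge\beta_t\norm{x_{t,k}}_{M_{t-1}^{-1}} .
\end{equation}
Put $\omega_{t,k}=\norm{x_{t,k}}^2_{M_{t-1}^{-1}}/U_{t,k}$, with $\omega_{t,k}=0$ if
$x_{t,k}=\mathbf 0$. Let $\Omega_t=\sum_{k\le\min\{C_t,K\}}\omega_{t,k}$.

\begin{lemma}
\label{lem:potential}
In every run and for every $t$, $\sum_{s\le t}\Omega_s\le4d\ln(1+tW)$.
\end{lemma}
\begin{proof}
We have $\beta_t\ge\sqrt d$ and $M_{t-1}\succeq dI_d$. So \eqref{eq:basic} gives
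$\omega_{t,k}\le\norm{x_{t,k}}_2/d$, and then $\Omega_t\le W\le1$. The matrix
$M_{t-1}^{-1/2}(M_t-M_{t-1})M_{t-1}^{-1/2}$ is positive semidefinite with trace
$\Omega_t$. Hence $\det M_t\ge(1+\Omega_t)\det M_{t-1}$. Since $z\le2\ln(1+z)$ on
$[0,1]$,
\[
\sum_{s\le t}\Omega_s\le2\ln\frac{\det M_t}{\det M_0}\le2d\ln\frac{\tr M_t}{d^2}.
\]
By \eqref{eq:basic} again, $U_{t,k}\ge\norm{x_{t,k}}_2\sqrt{d/\tr M_{t-1}}$, and therefore
$\tr M_t\le\tr M_{t-1}+W\sqrt{d\tr M_{t-1}}$. Thus $\sqrt{\tr M_t}$ grows by at most
$W\sqrt d/2$ in each step. It starts at $d$, so $\tr M_t\le d^2(1+tW)^2$.
\end{proof}

Let $\mathcal E_t$ be the event
$\norm{\hat\vartheta_{t-1}-\vartheta}_{M_{t-1}}\le\beta_t$. It is determined by the
history $\mathcal H_{t-1}$ before step $t$. By the Cauchy--Schwarz inequality, on
$\mathcal E_t$ the score $U_t$ is optimistic and
\begin{equation}
\label{eq:sandwich}
\mu_{t,k}\le U_{t,k}\le\mu_{t,k}+2\beta_t\norm{x_{t,k}}_{M_{t-1}^{-1}} .
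\end{equation}

\begin{lemma}
\label{lem:confidence}
Condition on any outcome of the calibration in $\mathcal G$. Then, with probability at
least $1-\delta$, the event $\mathcal E_t$ holds for all $t\ge1$.
\end{lemma}
\begin{proof}
Call the pairs $(t,k)$ \emph{slots}, and number them $i=1,2,\dots$ in lexicographic
order. A slot is \emph{active} if $k\le C_t$ and $x_{t,k}\ne\mathbf 0$. The outcomes of
earlier slots determine whether a slot is active, as well as its feature and score. Let
$\bar M_i$ and $\bar B_i$ be the statistics after slot $i$, and put
\[
\bar Z_i=\bar B_i-\bar M_i\vartheta,\qquad Q_i=\bar Z_i\T\bar M_i^{-1}\bar Z_i .
\]
Then $Q_0=d\norm\vartheta_2^2\le d$. At the end of step $t$,
$Q_i=\norm{\hat\vartheta_t-\vartheta}_{M_t}^2$. Let $\iota$ be the first slot with
$Q_i>\beta_t^2$, where $t$ is the step of that slot. Since $\beta_t$ is nondecreasing, it
suffices to show that $\Pr(\iota<\infty)\le\delta$.

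Consider an active slot $i\le\iota$ in step $t$, and condition on all earlier slots. Then
$Q_{i-1}\le\beta_t^2$ and $\mathcal E_t$ holds. Write $x,U,\mu,\omega$ for the quantities
of this slot, and let $y\sim\mathrm{Bernoulli}(\mu)$ be its click indicator. Define
\[
\eta=\frac{y-\mu}{\sqrt U},\qquad z=\frac x{\sqrt U},\qquad
r=z\T\bar M_{i-1}^{-1}z,\qquad
h=\frac{z\T\bar M_{i-1}^{-1}\bar Z_{i-1}}{1+r}.
\]
We have $\bar M_i=\bar M_{i-1}+zz\T$ and $\bar Z_i=\bar Z_{i-1}+\eta z$. Also
$r\le\omega$, because $\bar M_{i-1}\succeq M_{t-1}$. The Sherman--Morrison formula gives
\begin{equation}
\label{eq:recursion}
Q_i-Q_{i-1}=2\eta h+\frac{\eta^2r}{1+r}-(1+r)h^2\le2\eta h+\eta^2\omega-h^2 .
\end{equation}
Now $\E\eta=0$, and $\E\eta^2\le\mu/U\le1$ by \eqref{eq:sandwich}. By \eqref{eq:basic},
\[
|\eta h|\le\frac{\norm x_{M_{t-1}^{-1}}\sqrt{Q_{i-1}}}U\le1,\qquad
\eta^2\omega\le\frac{\norm x^2_{M_{t-1}^{-1}}}{U^2}\le1 .
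\]
So $X=(2\eta h+\eta^2\omega)/8$ satisfies $|X|\le1$, $\E X\le\omega/8$ and
$\E X^2\le(8h^2+2\omega)/64$. From $e^X\le1+X+X^2$ we get
$\E e^X\le\exp\bigl((h^2+\tfrac54\omega)/8\bigr)$. By \eqref{eq:recursion},
\[
\E\exp\Bigl(\tfrac18\bigl(Q_i-Q_{i-1}-\tfrac54\omega\bigr)\Bigr)\le1 .
\]

Inactive slots leave $Q_i$ unchanged. Let $\Sigma_i$ be the sum of $\omega$ over the
active slots up to $i$. We have shown that
$\exp\bigl(\frac18(Q_i-Q_0-\frac54\Sigma_i)\bigr)$, stopped at $\iota$, is a nonnegative
supermartingale that starts at $1$. If $\iota$ is finite and lies in step $t$, then
Lemma~\ref{lem:potential} gives
\[
Q_\iota-Q_0-\tfrac54\Sigma_\iota>\beta_t^2-d-5d\ln(1+tW)=8\ln(1/\delta).
\]
The supermartingale then exceeds $1/\delta$. By Ville's maximal inequality, this has
probability at most $\delta$.
\end{proof}

\subsection{Regret}

Define
\[
F=\gamma_qf^*+\frac{\xi_q}{212}(f^*)^2\le f^*,\qquad v=nf^*,\qquad
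\Lambda=\ln\frac{4d(1+v)}{\delta^2}\ge1 .
\]

\begin{lemma}
\label{lem:clicks}
The expected number of clicks on the first $n$ recommended lists is at least
$nF-3\delta v-14d\Lambda\sqrt v$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1]$. Given $\mathcal H_{t-1}$, position $k$ of $A_t$ is examined with
probability $P_k=\prod_{i<k}(1-\mu_{t,i})$. Hence
\[
f(A_t)=\sum_kP_k\mu_{t,k},\qquad
\E[\Omega_t\mid\mathcal H_{t-1}]=\sum_kP_k\omega_{t,k}.
\]
Suppose that $\mathcal E_t$ holds, and let $u_k=\min\{1,U_{t,k}\}\ge\mu_{t,k}$. By
Theorem~\ref{thm:ratio},
\[
F\le f_{U_t}(A_t)=\sum_ku_k\prod_{i<k}(1-u_i)\le\sum_kP_kU_{t,k}.
\]
By \eqref{eq:sandwich},
\[
U_{t,k}-\mu_{t,k}\le2\beta_t\sqrt{\omega_{t,k}U_{t,k}}
\le\epsilon U_{t,k}+\beta_t^2\omega_{t,k}/\epsilon .
\]
Multiplying by $P_k$ and summing over $k$, we obtain
\begin{equation}
\label{eq:step}
f(A_t)\ge(1-\epsilon)F\,\I{\mathcal E_t}
-\frac{\beta_t^2}\epsilon\,\E[\Omega_t\mid\mathcal H_{t-1}].
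\end{equation}
This also holds trivially when $\mathcal E_t$ fails.

Condition on a calibration in $\mathcal G$, and let $n'=(n-\tau)_+$. Then
$\ln(1+nW)\le\Lambda$. As $2\ln(1/\delta)\le\Lambda$, we get $\beta_t^2\le10d\Lambda$ for
$t\le n$. Sum \eqref{eq:step} over $t\le n'$, and apply Lemmas~\ref{lem:potential}
and~\ref{lem:confidence}. The conditional expected number of clicks is at least
\[
(1-\epsilon)(1-\delta)n'F-40d^2\Lambda^2/\epsilon .
\]
By Lemma~\ref{lem:calibration}, $F\,\E[n'\I{\mathcal G}]\ge(1-2\delta)nF-4d$. So the
unconditional expected number of clicks is at least
\[
nF-(\epsilon+3\delta)v-44d^2\Lambda^2/\epsilon .
\]
For $\epsilon>1$ this expression is negative, so the bound holds for all $\epsilon>0$.
Take $\epsilon=d\Lambda\sqrt{44/v}$ and use $2\sqrt{44}\le14$.
\end{proof}

We can now prove Theorem~\ref{thm:upper}. Let $\Gamma=\gamma_q-\gamma$ and
$\ell=\ln(3d\kappa)\ge1$. The choice of $\delta$ gives
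$3\delta v\le\frac12\max\{1/n,\Gamma\}v\le\frac12+\frac12\Gamma v$. The quantity
$\gamma R^\gamma(n)$ equals $\gamma v$ minus the expected number of clicks. So by
Lemma~\ref{lem:clicks},
\begin{equation}
\label{eq:master}
\gamma R^\gamma(n)\le\frac12+14d\Lambda\sqrt v-\frac\Gamma2v-\frac{\xi_q}{212\,n}v^2 .
\end{equation}
Since $\Phi_\gamma(d\ell,n)\ge1$ and $\gamma\ge\rho$, we may assume that the right-hand
side exceeds $1/2$.

Under this assumption, $\Lambda=\ln(144d\kappa^2(1+v))$ is $O(\ell)$. This is clear if
$\kappa\ge n$, because $v\le n$. Otherwise $\Gamma\ge1/\kappa$, and the assumption forces
$\sqrt v\le28d\kappa\Lambda$. Then
$\Lambda\le\ln(144\cdot785\,d^3\kappa^4)+2\ln\Lambda$. As
$2\ln\Lambda\le\frac34\Lambda$, we again get $\Lambda=O(\ell)$.

For $a,b>0$ and $v\ge0$, we have $a\sqrt v-bv\le a^2/(4b)$ and
$a\sqrt v-bv^2\le a^{4/3}b^{-1/3}$. Applied to \eqref{eq:master} with $a=14d\Lambda$,
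these give
\[
R^\gamma(n)=O\bigl((d\ell)^2/\Gamma\bigr),\qquad
R^\gamma(n)=O\bigl((d\ell)^{4/3}(n/\xi_q)^{1/3}\bigr).
\]
Dropping both negative terms in \eqref{eq:master} gives $R^\gamma(n)=O(d\ell\sqrt n)$,
and $R^\gamma(n)\le n$ always holds. These are the four terms of $\Phi_\gamma(d\ell,n)$,
so Theorem~\ref{thm:upper} follows.

\section{Proof of the Regret Lower Bound}
\label{app:lower}

The coverage in our instances is a mixture of two parts. The first hides a good set, and
the agent collects at most a fraction $\gamma_q$ of this part. The second is a linear
bandit whose signal is too weak to detect in $n$ steps, and the agent collects about
half of it. The hidden set collects almost all of both.

\subsection{A Function with a Hidden Set}

Let $h=q-1$, $K'=K-h$ and $\chi=1-1/K'\in[0,1)$. For integers $k,j\ge0$ and
$0\le i\le K$, define
\[
r_0(k)=\begin{cases}K-k,&k\le h,\\ K'\chi^{k-h},&k\ge h,\end{cases}
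\qquad
r(i,j)=\begin{cases}r_0(i+j),&i\le h,\\ (K-i)\chi^j,&i\ge h.\end{cases}
\]
The two branches agree where they overlap. For $O\subseteq E$ with $|O|=K$, let
\[
\psi_0(S)=1-\frac{r_0(|S|)}K,\qquad
\psi_O(S)=1-\frac{r(|S\cap O|,|S\setminus O|)}K .
\]

\begin{lemma}
\label{lem:hidden}
The functions $\psi_0$ and $\psi_O$ are monotone and submodular, take values in $[0,1]$,
and vanish on the empty set. Moreover:
\begin{enumerate}
\item[(i)] Along any list of $K$ items, the gains of $\psi_0$ lie in $[1/(eK),1/K]$ and
sum to $\gamma_q$.
\item[(ii)] If $S\subseteq O$, then $\psi_O(S)=|S|/K$.
\item[(iii)] If $|S\cap O|\le q$, then $\psi_O(S)=\psi_0(S)$.
\item[(iv)] If $|S|>K$, then $\psi_0(S)$ and $\psi_O(S)$ are at least $1-\chi^{|S|-K}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding an item to a set of size $k$ increases $K\psi_0$ by $\chi^{(k-h)_+}$. Next, let
$i=|S\cap O|$ and $j=|S\setminus O|$. Adding a new item to $S$ increases $K\psi_O$ by
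\[
\chi^{(\min\{i,h\}+j-h)_+}\qquad\text{or}\qquad
\min\Bigl\{1,\frac{K-i}{K'}\Bigr\}\,\chi^{(\min\{i,h\}+j-h)_+},
\]
according to whether the item is in $O$ or not. All these gains are nonnegative and
nonincreasing in $k$, $i$ and $j$. This proves monotonicity and submodularity.

Claim (i) follows from $\chi^{K'-1}\ge1/e$ and $r_0(K)=K\xi_q$. Claim (iii) holds by
definition for $i\le h$. For $i=q$, it follows from
$(K-q)\chi^j=K'\chi^{j+1}=r_0(q+j)$. The remaining claims are read off from the
definitions.
\end{proof}

\subsection{Hard Instances}

\begin{lemma}
\label{lem:hard}
Fix an agent as in Theorem~\ref{thm:lower}, and let $m=\lfloor d/2\rfloor$. Let
$p\in(0,1/2]$ and $\nu\in[0,0.9]$ satisfy $np\nu^2\le m^2/25000$. Put
\[
P=1-(1-p/K)^K\in[p/2,p],\qquad \bar\lambda=(1-\nu)\gamma_q+0.52\,\nu .
\]
For every $\eta\in(0,1/(10K)]$ and all sufficiently large $L$, there is an instance with
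\[
c_{\max}\le\frac pK,\qquad f^*\ge P-\eta,\qquad
\frac1n\sum_{t=1}^n\E f(A_t)\le\bar\lambda P+(1-\bar\lambda)P^2+\eta .
\]
\end{lemma}
\begin{proof}
\textbf{Construction.} Give each item a \emph{type} in $\{0,1\}^m$, so that every type
has at least $H=\lfloor L/2^m\rfloor\ge K$ items. The topics are the pairs
$(i,s)\in[m]\times\{0,1\}$. If $d$ is odd, we add one topic with zero coverage and zero
preference. Let $E_{i,s}$ be the set of items whose type has $i$-th bit $s$. For
$\psi\in\{\psi_0,\psi_O\}$ and $\sigma\in\{0,1\}^m$, define
\[
c_{i,s}(S)=p(1-\nu)\min\{\psi(S),1-\eta\}
+p\nu\min\Bigl\{\frac{|S\cap E_{i,s}|}K,1\Bigr\},\qquad
\theta^*_{i,s}=\frac{\I{s=\sigma_i}}m .
\]
Truncating a monotone submodular function at a constant preserves both properties, so
these are valid instances. The \emph{null instance} $\sigma$ uses $\psi_0$. The
\emph{planted instance} $(\sigma,O)$ uses $\psi_O$, where $O$ consists of $K$ items of
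type $\sigma$.

Every planted instance has $c_{\max}\le p/K$. By Lemma~\ref{lem:hidden}(ii), a list of
the items of $O$ has attraction probability $p/K$ in the first $K-1$ positions, and at
least $p/K-\eta$ in the last. Hence $f^*\ge P-\eta$.

\medskip\noindent
\textbf{Reward in the null instances.} Let $\phi(a,\sigma)$ be the fraction of bits in
which the type of item $a$ agrees with $\sigma$. In the null instance $\sigma$, the
attraction probability at position $k$ of a list $A$ is
\[
\mu_k=p(1-\nu)D_k+p\nu\,\phi(a_k,\sigma)/K,
\]
where $D_k$ is the $k$-th gain of $\min\{\psi_0,1-\eta\}$. By Lemma~\ref{lem:hidden}(i),
$\sum_kD_k\le\gamma_q$ and $1/K\ge D_k\ge1/(eK)-\eta\ge1/(4K)$. So
$p/(40K)\le\mu_k\le p/K\le1/2$.

Let $\sigma'$ differ from $\sigma$ in bit $i$ only, and let $\mu'_k$ be the corresponding
probabilities. Then $|\mu_k-\mu_k'|=p\nu/(mK)$. The Kullback--Leibler divergence between
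the two Bernoulli laws is at most
\[
\frac{(\mu_k-\mu_k')^2}{\mu_k'(1-\mu_k')}\le\frac{80\,p\nu^2}{m^2K}.
\]
All null instances have the same coverage, so queries do not distinguish them. At most
$nK$ positions are examined in a run. By the chain rule, the divergence between the runs
under $\sigma$ and $\sigma'$ is at most $80np\nu^2/m^2$. By Pinsker's inequality, their
total variation distance is at most $\sqrt{40/25000}=0.04$.

Fix $t$ and $k$. Consider the probability under $\sigma$ that bit $i$ of the type of
$a^t_k$ equals $\sigma_i$, and the probability under $\sigma'$ that it equals
$\sigma'_i$. The two events are complementary, so these probabilities sum to at most
$1.04$. Now draw $\sigma$ uniformly and average over $i$. We obtain
$\E\phi(a^t_k,\sigma)\le0.52$. Therefore $\lambda_t=g(A_t)/p\in[0,1]$ satisfies
$\E\lambda_t\le\bar\lambda$.

By concavity of the logarithm, $1-\mu\ge(1-p/K)^{K\mu/p}$ for $\mu\in[0,p/K]$. Hence
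\[
1-f(A_t)\ge(1-P)^{\lambda_t}=(1-P)(1-P)^{-(1-\lambda_t)}
\ge(1-P)\bigl(1+(1-\lambda_t)P\bigr).
\]
That is, $f(A_t)\le\lambda_tP+(1-\lambda_t)P^2$. This bound is affine and increasing in
$\lambda_t$. So in the null instance with a uniform $\sigma$,
\begin{equation}
\label{eq:null}
\E f(A_t)\le\bar\lambda P+(1-\bar\lambda)P^2\qquad\text{for every }t\in[n].
\end{equation}

\noindent
\textbf{Transfer to the planted instances.} By Lemma~\ref{lem:hidden}(iv), there is an
$s_0>K$, depending only on $K$, $q$ and $\eta$, such that $\psi_0$ and $\psi_O$ are at
least $1-\eta$ on all sets of size at least $s_0$. Call a set $S$ \emph{revealing} if
$|S|<s_0$ and $|S\cap O|\ge q+1$. By Lemma~\ref{lem:hidden}(iii), the null and planted
coverages agree on every set that is not revealing.

Draw $\sigma$ uniformly, and draw $O$ uniformly among the sets of $K$ items of type
$\sigma$. Run the agent on the null instance $\sigma$ and on the planted instance
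$(\sigma,O)$. Use the same internal randomness in both runs, and generate the clicks from
the same uniform variables. Suppose that no set queried or recommended in the null run is
revealing. Then no prefix of a recommended list is revealing either. So the two runs
coincide and have the same values $f(A_t)$.

Given $\sigma$, the null run is independent of $O$. A fixed set is revealing with
probability at most $(s_0K/H)^{q+1}$, by a union bound over its subsets of size $q+1$. If
the agent makes at most $Q(L)=o(L^{q+1})$ queries, then the null run contains a revealing
set with probability at most
\[
(Q(L)+n)\,(s_0K/H)^{q+1}.
\]
This is at most $\eta$ for large $L$. When $q=K$, no set is revealing, so the probability
is zero for any number of queries. By \eqref{eq:null}, the claimed bound on the reward
holds on average over $(\sigma,O)$. It therefore holds for some planted instance.
\end{proof}

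\subsection{Choice of Parameters}

We now prove Theorem~\ref{thm:lower}. For any $\gamma\in(0,1]$, the instance of
Lemma~\ref{lem:hard} satisfies
\begin{equation}
\label{eq:gap}
\gamma R^\gamma(n)\ge nP\,\Psi-2n\eta,\qquad
\Psi=\gamma-\bar\lambda-(1-\bar\lambda)P .
\end{equation}
In each case below, we bound $nP\Psi$ from below by a positive number that does not
depend on $\eta$. We then choose $\eta$ so that $2n\eta$ is at most one fifth of that
number. Since $\gamma\le1$, the regret $R^\gamma(n)$ is at least four fifths of it.

\medskip\noindent
\textbf{Part (a).} Let
\[
z=\max\bigl\{d/\sqrt n,\ (\xi_qd^2/n)^{1/3},\ \gamma_q-\gamma\bigr\},
\]
so that $\Phi_\gamma(d,n)=\min\{n,d^2/z\}$. Let $p_0=1/225000$. Since $d\le3m$, the
condition on $np\nu^2$ in Lemma~\ref{lem:hard} holds whenever $np\nu^2\le p_0d^2$.

\emph{Case 1: $z\le0.045$.} Take $\nu=20z\le0.9$ and $p=p_0d^2/(n\nu^2)$. From
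$d^2/n\le z^2$ and $\xi_qd^2/n\le z^3$, we get $p\le p_0$ and $\xi_qp\le p_0\nu$. As
$\gamma_q\ge0.632$,
\[
\gamma-\bar\lambda=\nu(\gamma_q-0.52)-(\gamma_q-\gamma)\ge0.062\,\nu,\qquad
(1-\bar\lambda)P\le(\xi_q+\nu)p\le2p_0\nu .
\]
So $\Psi\ge0.06\,\nu$, and $nP\Psi\ge0.03\,np\nu=0.0015\,p_0d^2/z$.

\emph{Case 2: $z>0.045$.} Take $\nu=0.9$ and $p=p_0\min\{1,d^2/n\}$. Then
$\bar\lambda\le0.568$, so $\Psi\ge0.632-0.568-p_0\ge0.06$. Hence
$nP\Psi\ge0.03\,p_0\min\{n,d^2\}$. In this case $\Phi_\gamma(d,n)\le23\min\{n,d^2\}$.

In both cases, the regret is at least a universal constant times $\Phi_\gamma(d,n)$.

\medskip\noindent
\textbf{Part (b).} Use the values of $p$ and $\nu$ from part (a) with $\gamma=\rho$.
Since $c_{\max}\le p/K$, the instance has $\gold\ge\rho-p/2$. So replacing $\rho$ by
$\gold$ in \eqref{eq:gap} lowers $\Psi$ by at most $p/2$.

In Case 1, $\xi_q=1/e-(\gamma_q-\rho)\ge0.32$. Thus $\xi_qp\le p_0\nu$ gives
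$p/2\le2p_0\nu$, and we still have $\Psi\ge0.05\,\nu$. In Case 2, $p\le p_0$, and we
still have $\Psi\ge0.05$. The conclusion of part (a) follows with a slightly smaller
constant.

\medskip\noindent
\textbf{Part (c).} Take $\nu=0$ and $p=(\gamma-\gamma_q)/2$. Then $\bar\lambda=\gamma_q$
and $\Psi\ge(\gamma-\gamma_q)/2$. So $nP\Psi\ge n(\gamma-\gamma_q)^2/8$, and four fifths
of this is the claimed bound. Theorem~\ref{thm:lower} is proved.

\end{document}
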